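# The Limits of Spectral Recovery in the Labeled SBM at Polynomial Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact community recovery in the logarithmic-degree Labeled Stochastic Block Model (LSBM) with $k$ communities and $L$ labels, when the graph is seen only through the outlier eigenpairs of a few weighted adjacency matrices. We assume that the label probabilities are positive, and that the label encodings are fixed, linearly independent, and zero on non-edges. We determine the information-theoretic threshold for this observation at every inverse-polynomial precision. Above the threshold, single-linkage clustering succeeds. Below it, every estimator fails with high probability, even if it has unlimited time, uses all eigenvector entries jointly, and receives them with Gaussian errors of size only $n^{-C}$, for an arbitrary constant $C$. Earlier converses concerned particular rounding rules, such as linear classifiers or $k$-means. It follows that, for almost all parameters, no post-processing at this precision reaches the threshold of the full graph from fewer than $\min\{k,L\}$ such matrices.

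## 1. Introduction

Community detection asks for a hidden partition of the vertices of a network. Its standard testing ground is the Stochastic Block Model (SBM) of Holland, Laskey, and Leinhardt [8], in which edge probabilities depend only on the communities of the endpoints. In the Labeled SBM of Heimlicher, Lelarge, and Massoulié [7], each edge also carries one of $L$ labels.

A spectral algorithm replaces the labels by numbers, computes leading eigenvectors of the resulting matrices, and then works with these vectors in place of the graph. Gaudio and Liu [6] showed that $L$ matrices suffice to reach the exact recovery threshold, under an eigenvalue condition, and asked whether that many are needed. Behind their question lies a more basic one: *how much information about the communities do the eigenvectors contain?*

Existing lower bounds do not answer this. They approximate each entry by a weighted count of incident labels, and show that a particular classifier fails on these counts. But a numerical eigensolver supplies $C\log n$ digits of every entry, and the approximation ignores almost all of them. Near the threshold only $n^{\gamma}$ vertices are ambiguous, with $\gamma$ small, so a vanishing fraction of the ignored digits could hold everything that is missing.

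We prove that these digits do not change the threshold. For fixed, linearly independent encodings that vanish on non-edges, we give a sharp threshold for exact recovery from the outlier eigenpairs. The converse holds against arbitrary post-processing at any inverse-polynomial precision.

**Related Work.** The exact recovery threshold was found by Abbe and Sandon [2] for the general SBM and by Yun and Proutiere [13] for the LSBM. Abbe, Fan, Wang, and Zhong [1] developed entrywise eigenvector analysis and used it to reach the threshold for two symmetric communities without a cleanup step.

Apart from [6], the closest work is that of Dhara, Gaudio, Mossel, and Sandon [4]. For $k=L=2$ they proved that two matrices suffice, while thresholding a linear combination of the top eigenvectors of one matrix generically fails. The formula for our threshold, and its achievability, follow the geometry of degree profiles in [4]. Our contribution is the converse for general estimators.

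Zhang [14] found the error exponent of $k$-means applied to eigenvectors. Zhou [15] showed that eigenpairs together with degrees attain the oracle risk, up to a constant, in full-rank SBMs. Gallagher et al. [5] compare encodings through the Gaussian limit of a single embedded vertex, and Athreya et al. [3] relate numerical tolerance to statistical error. To our knowledge, no earlier result bounds the information in the joint low-order digits of these eigenvectors.

**Notation.** We write $|\cdot|$ for the maximum norm of a vector of fixed dimension, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for entrywise norms, and $\mathbf e(s)=e^{\mathrm is}$. Constants $c,C>0$ are independent of $n$ and may change from line to line. "With high probability" (whp) means with probability $1-o(1)$.

**Organization.** Section 2 defines the model and the thresholds, and Section 3 states the main theorem. Section 4 proves achievability. Section 5 derives impossibility from two propositions, which are proved in Section 6 and the Appendix.

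## 2. Model and Information-Theoretic Threshold

### 2.1. Model Definition

**Definition 2.1.** Fix $k,L\ge2$, $t>0$, a positive probability vector $\pi\in\mathbb R^k$, and positive numbers $q^{(\ell)}_{ij}=q^{(\ell)}_{ji}$ with $\sum_{\ell=1}^Lq_{ij}^{(\ell)}=1$. Put $D=t\log n$. In $\mathrm{LSBM}(\pi,q,t,n)$, the communities $\sigma(v)$, $v\in[n]$, are i.i.d. with law $\pi$. Given $\sigma$, each pair $\{u,v\}$ independently becomes an edge with label $\ell$ with probability $Dq^{(\ell)}_{\sigma(u)\sigma(v)}/n$, and otherwise is a non-edge.

We condition throughout on all community sizes being within $n^{2/3}$ of their means, which holds whp.

### 2.2. Information-Theoretic Threshold

The *degree profile* $\deg(v)\in\mathbb Z^{k\times L}$ counts the edges at $v$ by community of the other endpoint and by label. Let $\theta_i(j,\ell)=\pi_jq_{ij}^{(\ell)}$, and for $x\in\mathbb R_+^{k\times L}$ let
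$$I_i(x)=\sum_{j,\ell}\Big(x_{j\ell}\log\frac{x_{j\ell}}{\theta_i(j,\ell)}-x_{j\ell}+\theta_i(j,\ell)\Big).$$
If $\sigma(v)=i$, Stirling's formula gives, uniformly over bounded $x$ with $Dx$ integral,
$$\mathbb P(\deg(v)=Dx)=n^{-tI_i(x)+o(1)}.\tag{2.1}$$
For two vertices, the joint probability of two such events is $1+O(n^{-1/2})$ times the product, as one sees by conditioning on their common pair.

**Definition 2.2.** For a subspace $\mathcal F\subset\mathbb R^{k\times L}$, define $t_{\mathcal F}\in(0,\infty]$ by
$$\frac1{t_{\mathcal F}}=\min_{i\ne j}\ \min_{x,x'\ge0,\ x-x'\perp\mathcal F}\ \max\{I_i(x),I_j(x')\}.$$

When $\mathcal F$ is the whole space, the inner minimum is the Chernoff–Hellinger divergence of $\theta_i$ and $\theta_j$. The resulting value $t_c$ is the threshold for exact recovery from the whole graph [13, Theorem 3]; see [6] for this parametrization.

## 3. Spectral Algorithms

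An *encoding* is a vector $w\in\mathbb R^L$. The matrix $A(w)$ has entry $w_\ell$ on edges with label $\ell$, and zero elsewhere. Let $Q(w)_{ij}=\sum_\ell w_\ell q_{ij}^{(\ell)}$.

Fix linearly independent encodings, not all with $Q(w)=0$. For each one, take the $\operatorname{rank}Q(w)$ eigenvalues of $A(w)$ of largest modulus, with orthogonal eigenvectors of length $\sqrt n$. These are its *outlier* eigenpairs. Collect all the eigenvalues in $\lambda\in\mathbb R^d$ and the eigenvectors as the columns of $U\in\mathbb R^{n\times d}$. Set
$$\mathcal F=\operatorname{span}\{\phi w^{\mathsf T}: w\text{ is one of the encodings},\ \phi\in\operatorname{range}Q(w)\}.$$

**Definition 3.1.** A *decoder* is a randomized map from $(\lambda,U)$ to a list of partitions. It is *$C_\star$-stable* if its output distributions on any two inputs $z,z'$ are within total variation distance $n^{C_\star}\|z-z'\|_2$.

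An arbitrary function of the input plus independent $N(0,n^{-2C_\star})$ errors is $C_\star$-stable. An arbitrary function of the input rounded to a randomly shifted grid of mesh $n^{1-C_\star}$ is as well. Hence a converse for stable decoders also applies to every algorithm that tolerates worst-case errors of inverse-polynomial size. Allowing a list covers a final step that uses the graph to choose among candidates, as in [4, 6].

To first order, the row $U_v$ is a linear image of the projection of $\deg(v)$ onto $\mathcal F$. This suggests the threshold $t_{\mathcal F}$. However, higher-order terms can be readable. For example, let $w=(1,\sqrt2)$ and consider $\mathbf 1\mathbf 1^{\mathsf T}+A(w)$, which gives weight $1$ to non-edges. Its top eigenvector has entries proportional to $1+(A(w)\mathbf 1)_v/n+O(D^2/n^2)$. It is constant to first order, yet at precision $n^{-2}$ it reveals both label counts of every vertex, up to a common shift. The following theorem shows that no such effect helps when non-edges have weight zero.

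**Theorem 3.2.** *Let $G\sim\mathrm{LSBM}(\pi,q,t,n)$, and form $(\lambda,U)$ from fixed, linearly independent encodings.*

1. *If $t>t_{\mathcal F}$, single-linkage clustering of the rows of $U$ into $k$ clusters recovers the partition whp. This remains true if the entries are perturbed by $o(1)$.*
2. *If $t<t_{\mathcal F}$, there is $\gamma>0$ with the following property. For every fixed $C_\star>0$, every $C_\star$-stable decoder that outputs at most $\exp(n^{\gamma/2})$ partitions misses the true partition whp.*

**Corollary 3.3.** *For almost every $(\pi,q)$ there is $t_1>t_c$ such that $t_{\mathcal F}\ge t_1$ for every family of fewer than $\min\{k,L\}$ linearly independent encodings.*

*Proof.* Let $g^{ij}=\log(\theta_i/\theta_j)$, entrywise. If all $q_{jh}$, $h\in[k]$, are uniform, then the rows of $g^{ij}$ are, up to sign, freely chosen vectors $\log(Lp)$ with $p$ a positive probability vector. These vectors span $\mathbb R^L$. By analyticity, every $g^{ij}$ has rank $\min\{k,L\}$ for almost all parameters.

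Take a pair attaining $t_c$ and write $g=g^{ij}$. Matrices in $\mathcal F$ have smaller rank than $g$. Hence there is a unit vector $z\perp\mathcal F$ with $\langle g,z\rangle\ge c$, uniformly over the families. The minimizer defining $t_c$ is $x^*=\theta_i^s\theta_j^{1-s}$ for some $s\in(0,1)$, where $\nabla I_i=-(1-s)g$ and $\nabla I_j=sg$. Taking $x=x^*+\epsilon z$ and $x'=x^*-\epsilon z$, with $\epsilon$ small, decreases both rates by a uniform amount. ∎

For $L\le k$, this confirms the expectation in [6] that $L$ matrices are necessary, for independent encodings and all stable decoders.

## 4. Proof of Exact Recovery

Let $w^a$ be the encoding of column $a$. Write $A_a=A(w^a)$ and $(A_a^*)_{xy}=\frac DnQ(w^a)_{\sigma(x)\sigma(y)}$. We use the bound of Lei and Rinaldo [9, Theorem 5.2]: an adjacency matrix with independent edges of probability $O(\log n/n)$ is within $O(\sqrt{\log n})$ of its mean in operator norm, except with probability $n^{-5}$. Applying it to each label, and using a Chernoff bound, we have with probability $1-O(n^{-5})$ that
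$$\|A_a-A_a^*\|\le C\sqrt D\ \text{ for all }a,\qquad\text{all degrees are at most }C_1D.\tag{4.1}$$
Here $C_1$ is a large constant. The same bounds then hold for the graph $G_v$ obtained by deleting the edges at $v$, since a star has norm $O(\sqrt D)$. List the eigenvalues of each encoding in decreasing order. By Weyl's inequality, $\lambda_a/D$ tends to a nonzero eigenvalue $\mu_a$ of $Q(w^a)\operatorname{diag}(\pi)$.

Put
$$W_a=(A_a-A_a^*)/\lambda_a,\qquad\Lambda_\ell=\operatorname{diag}(w^a_\ell/\lambda_a)_{a\le d}.$$
Expressions such as $WY$ and $A^*Y/\lambda$ are read column by column. We identify $h\in\mathbb R^{k\times d}$ with the $n\times d$ matrix whose rows are $h_{\sigma(x)}$. With $h=A^*U/\lambda$, the eigenvector equations read
$$U=h+WU.$$

Call a pair $(\lambda,h)$ *bounded* if $\lambda_a/(\mu_aD)\in[\frac12,2]$ and $|h|\le C_1$. Call it *admissible* if, in addition:

- column $a$ of $h$ lies in the range of $Q(w^a)$;
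- the $d\times kL$ matrix with columns $D\Lambda_\ell h_j$ has $d$ singular values at least $1/C_1$;
- $|h_i-\sum_{j,\ell}D\theta_i(j,\ell)\Lambda_\ell h_j|\le C_1/D$ for all $i$.

For admissible pairs, the map $x\mapsto\sum x_{j\ell}D\Lambda_\ell h_j$ has kernel $\mathcal F^\perp$ and is uniformly bi-Lipschitz on $\mathcal F$.

Let $\mathbf 1_j$ be the indicator of community $j$, and let $\bar W_a=2(A_a-A_a^*)/(|\mu_a|D)$. Define
$$E_s(x)=\sum_{a,j}\sum_{r>s}|(\bar W_a^r\mathbf 1_j)_x|.$$
Under (4.1), for every bounded pair,
$$\Big|\sum_{r>s}(W^rh)_x\Big|\le C_1E_s(x),\qquad\|E_s\|_2\le\sqrt n\,(C/\sqrt D)^{s+1}.\tag{4.2}$$

The next lemma uses the leave-one-out method of [1].

**Lemma 4.1.** *Whp, $(\lambda,h)$ is admissible, $|h|$ and $\|U\|_\infty$ are at most $C_1/2$, and uniformly in $v$,*
$$U_v=\sum_{j,\ell}\deg(v)_{j\ell}\,\Lambda_\ell h_j+o(1).$$

*Proof.* The range condition and $|h|=O(1)$ follow from the definition of $h$. Since $\|U-h\|_2\le C\sqrt{n/D}$, the columns of $h$ belonging to one encoding are asymptotically orthonormal in $\ell^2(\pi)$. Independence of the encodings then gives the singular value bound. Also,
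$$h-A^*h/\lambda=A^*(Wh+W^2U)/\lambda.$$
The first term is $O(n^{-1/3})$ by concentration of the edge counts between communities, and the second is $O(1/D)$. This proves admissibility.

Let $U^v=(I-W(G_v))^{-1}h$. The resolvent identity gives $\|U-U^v\|_2\le C\|U\|_\infty$. In $G_v$, the set where $E_0>D^{-1/4}$ has size $O(n/\sqrt D)$, and it is independent of the edges at $v$. With probability $1-O(n^{-2})$ it therefore contains at most $D/\sqrt{\log D}$ neighbors of $v$. Bound those neighbors trivially, and use (4.2) and Cauchy–Schwarz for the others. This gives
$$D^{-1}\sum_{y\sim v}|U_y-h_{\sigma(y)}|=o(1)(1+\|U\|_\infty).$$
Since $U=AU/\lambda$, both remaining claims follow. ∎

*Proof of Theorem 3.2(1).* Let $\mathcal K_i=\{x:tI_i(x)\le1\}$, a compact convex set. By (2.1) and a union bound, whp every rescaled profile $\deg(v)/D$ in community $i$ is within $o(1)$ of $\mathcal K_i$. By the second moment method, every point of $\mathcal K_i$ is within $o(1)$ of such a profile.

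If $t>t_{\mathcal F}$, the projections of the $\mathcal K_i$ onto $\mathcal F$ are disjoint. By Lemma 4.1, rows from different communities are then at distance at least $c$, while the rows of each community are connected by steps of length $o(1)$. ∎

## 5. Proof of Impossibility

We will find many pairs of vertices from different communities whose rows differ by a small negative power of $\log n$. If the eigenvector equations at these vertices and their neighbors held only up to noise of that size, each pair could be exchanged without detection. The main task is to show that inserting this noise costs little, although the equations at all other vertices continue to hold to polynomial precision.

### 5.1. Noisy Eigenvector Equations

Assume $t<t_{\mathcal F}$. Choose $i_1\ne i_2$, strictly positive profiles $x^1,x^2$ with $x^1-x^2\perp\mathcal F$, and $\gamma\in(0,\frac14)$, such that $tI_{i_s}(x^s)<1-2\gamma$ for $s=1,2$. Let $p_s$ be the probability that a vertex of community $i_s$ has profile $\lfloor Dx^s\rfloor$.

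Given $\sigma$, let $V_0$ consist of $\lceil n^\gamma/p_s\rceil$ uniformly chosen vertices of community $i_s$, for $s=1,2$. By (2.1), $|V_0|\le n^{1-\gamma+o(1)}$. Let $B$ be the set of vertices in $V_0$ that have their community's prescribed profile, and let $\partial B$ be the set of their neighbors. Let $V_1$ be community $1$ with $V_0$ removed.

Orient each edge at random, and call the resulting arc *mobile* with probability $\epsilon$ and *fixed* otherwise. We choose three small constants in order.

1. Choose $\epsilon_0$ so that any set of arcs with maximum degree $\epsilon_0D$ changes each $W_a$ by at most $1/8$ in norm.
2. Choose $\epsilon$ so that whp no vertex meets more than $\epsilon_0D$ mobile arcs.
3. Choose $c_0$ small in terms of $\epsilon$, the model, and $x^1,x^2$.

Set
$$m=\lfloor c_0D\rfloor,\qquad\tau=D^{-40},\qquad F=D/\tau,\qquad H=\lfloor D^{1/20}\rfloor.$$
We also use a frequency cutoff $T\in[F/2,\,n^{C_\star+2}]$, and put $\delta=1/(TD^{0.9})$. From now on, constants may depend on $C_\star$.

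Let $\mathsf P$ be the law of the marked multigraph with an independent $\mathrm{Poisson}(Dq^{(\ell)}_{\sigma(x)\sigma(y)}/2n)$ number of $\ell$-arcs $x\to y$ for each ordered pair. Each arc adds its weight to the entries $xy$ and $yx$. Loops are allowed and count twice. Comparing the two product formulas shows that, on graphs satisfying (4.1),
$$\mathbb P_{\rm LSBM}(G)\le e^{CD^2}\mathsf P(G).\tag{5.1}$$

Let $\rho$ be the product of $d$ probability densities proportional to $(\sin(s/102)/s)^{102}$, and let $\rho_\delta(s)=\delta^{-d}\rho(s/\delta)$. The density $\rho$ is symmetric and has a finite hundredth moment. Moreover,
$$\rho_\delta(s)=\int_\Omega\hat\rho(\xi)\,\mathbf e(\xi\cdot s)\,d\xi,\qquad\Omega=[-1/\delta,1/\delta]^d,\qquad|\hat\rho|\le1.$$

**Lemma 5.1.** *There are a function $0\le\chi\le1$, equal to $1$ on $\{|\xi|\le D^3\}$, and a probability density $\kappa$ on $\mathbb R^d$, such that:*

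1. *$\kappa(s+s')\le e^{\|s'\|_1/\tau}\kappa(s)$ and $\kappa(s)\ge cD^{-13}e^{-\|s\|_1}$;*
2. *for every $\zeta$ we have $\int\chi(\xi-\zeta)\hat\rho(\xi)\mathbf e(\xi\cdot s)\,d\xi=\mathbf e(\zeta\cdot s)f_\zeta(s)$, where $f_\zeta$ is entire and $|\partial^\alpha f_\zeta|\le e^{D^{-12}}\tau^{-\|\alpha\|_1}\kappa$ for all multi-indices $\alpha$.*

*Proof.* We use a de la Vallée Poussin kernel. Convolve the indicators of the cubes of radii $D^{20}$ and $D^{20}+D^3$, and divide by the volume of the first, to get $\chi$. By Cauchy–Schwarz and Plancherel, its inverse Fourier transform $g$ has $\|g\|_1\le1+O(D^{-17})$. Bernstein's inequality gives $\|\partial^\alpha g\|_1\le(3D^{20})^{\|\alpha\|_1}\|g\|_1$. Therefore
$$\rho_\delta*\sum_\alpha\tau^{\|\alpha\|_1}|\partial^\alpha g|+D^{-13}e^{-\|s\|_1}$$
has integral $1+O(D^{-13})$. Each of its partial derivatives is bounded by $1/\tau$ times the function. Normalize it to obtain $\kappa$. The second claim follows from $f_\zeta=g*(\rho_\delta\,\mathbf e(-\zeta\cdot{}))$. ∎

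We now treat $(\lambda,h)$ as a free parameter. For $Y\in\mathbb R^{n\times d}$, define the *residual* $R=(I-W)Y-h$, and let $J(G)=\prod_a|\det(I-W_a)|$. For a vertex set $S=S(G)$, define the Kac–Rice type measure
$$\nu_S(G,dY)=\mathsf P(G)\,J(G)\prod_{x\in S}\kappa(R_x)\prod_{x\notin S}\rho_\delta(R_x)\,dY.\tag{5.2}$$
It has mass at most one. Given $G$ with $J(G)\ne0$, it is the law of $Y=(I-W)^{-1}(h+R)$, where the rows of $R$ are independent with the indicated densities.

Call a vertex $x$ *deficient* if, for some label $\ell$, either of the following holds.

- There are fewer than $m$ mobile $\ell$-arcs from $x$ to $V_1$.
- For some $\vartheta\in\mathbb R$ and some $D^{3/2}\le|\omega|\le F$, there are fewer than $m$ fixed $\ell$-arcs $x\to y\in V_1$ with $|\mathbf e(\omega\cdot Y_y)-\mathbf e(\vartheta)|\ge\frac14$.

The *closure* of a set is formed by repeatedly adding any vertex joined to it by at least ten arcs. Vertices in the closure of the deficient set are *frozen*. Finally, let
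$$\beta_T(Y)=\sup_{|\omega|\le T}\ \min\{1,(2|\omega|/F-1)_+\}\,\Big|\frac1n\sum_y\mathbf e(\omega\cdot Y_y)\Big|.$$

We use two choices of an initial set: either $S_0=[n]$ with $n_0=n$, or $S_0=B\cup\partial B$ with $n_0=n^\gamma D^2$. Put $M=\lceil n_0/D^{12}\rceil$. Let $\mathcal R$ be the set of pairs $(G,Y)$ that satisfy the following conditions.

- **(R1)** Each vertex meets at most $C_1D$ arcs and at most $\epsilon_0D$ mobile arcs. With the mobile arcs deleted, $\|W_a\|\le\frac14$ for all $a$. Also $\|Y\|_\infty\le C_1$.
- **(R2)** $\beta_T(Y)\le1/H$.
- **(R3)** $|S_0|\le n_0$, and at most $M$ vertices of $S_0$ are frozen.

### 5.2. Two Key Results

The first result concerns only polylogarithmic scales. It is proved in the Appendix.

**Proposition 5.2.** *Whp, the marked LSBM graph has the following properties, for all parameters within $n^{-2}$ of its own $(\lambda,h)$ and all $Y$ with $\|Y-U\|_\infty\le D^{-1/20}/F$. Condition (R1) holds, and (R3) holds for both choices of $S_0$. Moreover, $B$ contains $P=\lceil n^\gamma/D\rceil$ disjoint pairs $\{v,v'\}$ with $\sigma(v)\ne\sigma(v')$ and $|Y_v-Y_{v'}|\le\tau$.*

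The second result inserts the noise. It is proved in Section 6.

**Proposition 5.3.** *Fix $\sigma$, $V_0$, and a bounded pair $(\lambda,h)$. For every function $\Phi=\Phi(B,Y)$ with values in $[0,1]$,*
$$\int_{\mathcal R}\Phi\,d\nu_\emptyset\le n^{CM}\int_{\mathcal R}\Phi\,d\nu_{S_0}+e^{-M}.$$

To return to actual eigenvectors, we put a prior on the parameters. Let each $\lambda_a/(\mu_aD)$ be uniform on $[\frac12,2]$, and let $h$ have density proportional to $e^{-\|h\|_1}$. For a graph satisfying (4.1) and Lemma 4.1, the parameters within $\delta/n^2$ of its own have prior mass $n^{-O(1)}$. For such parameters, under $\nu_\emptyset$ and given $G$,
$$\|Y-U\|_2\le\delta\sqrt{nD}\quad\text{with probability }1-o(1),\tag{5.3}$$
$$\|Y-U\|_\infty\le\delta D^{0.8}\quad\text{with probability at least }e^{-n/D^{20}}.\tag{5.4}$$
The first bound is Markov's inequality. For the second, the event $\|R\|_\infty\le\delta D^{1/4}$ has probability at least $\exp(-CnD^{-25})$. Conditionally on it, apply Hoeffding's inequality to each entry of $(I-W)^{-1}R$.

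**Lemma 5.4.** *Whp, $\beta_T(U)\le1/(2H)$ for $T=n^{C_\star+2}$.*

*Proof.* We first show that, for every allowed $T$,
$$\nu_{[n]}\big(\mathcal R,\ \beta_T(Y)\ge1/(4H)\big)\le e^{-n/\sqrt D}.\tag{5.5}$$
Fix $\omega$ with $|\omega|\ge F/2$, and choose $s$ with $\mathbf e(\omega\cdot s)=-1$ and $\|s\|_1\le C\tau/D$. Add $s$ to each row of $Y$ independently with probability $\frac12$. Since the degrees are $O(D)$, Lemma 5.1(1) shows that this changes the density by a factor of at most $e^{Cn/D}$. After the shift, $\sum_y\mathbf e(\omega\cdot Y_y)$ is a Rademacher sum. Its modulus exceeds $n/(5H)$ with probability at most $4e^{-cn/H^2}$. A net of $n^{O(1)}$ frequencies gives (5.5).

The function $T\mapsto\beta_T(U)$ vanishes at $F/2$ and is whp $C$-Lipschitz. If the lemma fails, then $\beta_T(U)\in[\frac1{3H},\frac1{2H}]$ for some allowed $T\in n^{-1}\mathbb Z$. Fix such a $T$, and suppose that $G$ satisfies Proposition 5.2. For $Y$ as in (5.4),
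$$|\beta_T(Y)-\beta_T(U)|\le CD^{-0.1}=o(1/H).$$
Thus $(G,Y)\in\mathcal R$ and $\beta_T(Y)\ge1/(4H)$. By (5.1), (5.4), (5.5), and Proposition 5.3 with $S_0=[n]$, these graphs have total probability at most $\exp(CD^2+n/D^{20}-n/D^{12})$. Summing over $T$ completes the proof. ∎

*Proof of Theorem 3.2(2).* Take $T=n^{C_\star+2}$ and $S_0=B\cup\partial B$. If $B$ contains $P$ pairs as in Proposition 5.2, let $\Phi$ be the probability that the decoder's list on input $(\lambda,Y)$ contains the true partition. Otherwise let $\Phi=0$.

For $Y$ as in (5.3), we have $|\beta_T(Y)-\beta_T(U)|\le CD^{-0.4}$. So $(G,Y)\in\mathcal R$ whenever $G$ satisfies Proposition 5.2 and Lemma 5.4. By stability, replacing the true input by $(\lambda,Y)$ changes the success probability by $o(1)$. Therefore (5.1) and Proposition 5.3 give
$$\mathbb P(\text{success})\le o(1)+e^{CD^2}\Big(n^{CM}\,\mathbb E\!\int_{\mathcal R}\Phi\,d\nu_{S_0}+e^{-M}\Big),\tag{5.6}$$
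where $\mathbb E$ averages over $\sigma,V_0,\lambda,h$.

In this averaged measure, condition on $(\lambda,Y)$ and regard $(\sigma,V_0,G,h)$ as the hidden state. Fix an assignment $\sigma_0$. Consider a state with $\sigma=\sigma_0$, degrees at most $C_1D$, and $P$ close pairs. Select the pairs by a fixed rule that depends on $(B,\sigma_0,Y)$.

For any $j$ of these pairs, exchange the names of the two vertices in each pair throughout $\sigma,V_0,G$, leaving $Y$ unchanged. Also translate $h$ so that the $k\times d$ matrix $h-A^*Y/\lambda$ is unchanged. The translation has size $O(j\tau/n)$.

The prior weight of $(\sigma,V_0,G)$ and the value of $J$ are preserved. After the renaming, the residuals change only on $B\cup\partial B$, and by at most $Cj\tau$ in total. By Lemma 5.1(1), the new state has at least $e^{-Cj}$ times the density of the old one.

This map is injective. Indeed, $B$ is unchanged, so the selected pairs can be reconstructed, and comparison with $\sigma_0$ shows which were exchanged. Hence the states under consideration have conditional probability at most $(1+e^{-C})^{-P}$. Summing over the assignments represented in the list gives
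$$\mathbb E\!\int_{\mathcal R}\Phi\,d\nu_{S_0}\le k!\,\exp(n^{\gamma/2}-cn^\gamma/D).$$
Since $M=\lceil n^\gamma/D^{10}\rceil$, the right side of (5.6) is $o(1)$. ∎

## 6. Proof of Proposition 5.3

We split the narrow density $\rho_\delta$ into a smooth part and an oscillating part, one vertex at a time. Wherever the oscillating part is taken, we also split at the out-neighbors, which then allows cancellation by switching edges.

Some large frequencies admit no cancellation, because symmetry of the matrices forces linear relations among the residuals. We therefore center each smooth part at a predicted frequency. The predictions come from the weighted majority algorithm of Littlestone and Warmuth [10].

### 6.1. The Expansion

Fix $Y$ with $\|Y\|_\infty\le C_1$. For any $\zeta_x\in\Omega$,
$$\rho_\delta(R_x)=\mathbf e(\zeta_x\cdot R_x)f_{\zeta_x}(R_x)+\int_\Omega(1-\chi(\xi_x-\zeta_x))\,\hat\rho(\xi_x)\,\mathbf e(\xi_x\cdot R_x)\,d\xi_x.\tag{6.1}$$
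We call $x$ *low* in the first term, and *high with frequency $\xi_x$* in the second. For a high vertex, $|\xi_x-\zeta_x|>D^3$.

Partition $\mathbb R^d$ into cubic cells of side $1/F$. Let $o_x\in[-\frac12,\frac12]^d$ be $F$ times the offset of $Y_x$ from the center of its cell. The *class* of $x$ records its cell, its community, and whether $x\in B$. There are $D^{O(1)}$ classes.

A *column function* is a function $z(x)=\mathbf e(\varphi\cdot Y_x)\,o_x^\alpha$ with $\varphi\in\Omega$ and $\alpha$ a multi-index. Let $\mathcal A_\ell$ be the convex hull of the functions on $[n]\times\Omega$ given by
$$(x,\xi)\mapsto a\,z(x)\,\mathbf e(-\xi\cdot\Lambda_\ell Y_y),$$
where $a\in\mathbb C$, $|a|\le1$, $y\in[n]$, and $z$ is a column function.

The set $\mathcal A_\ell$ has a $1/D$-net of size $\exp(D^{O(1)})$ in the supremum norm, by Maurey's sampling argument [11]. Indeed, the generators have a $1/n$-net of size $n^{O(1)}$ and are $1$-Lipschitz in $\xi$. By Hoeffding's inequality on a grid of $n^{O(1)}$ points, every convex combination is within $1/(2D)$ of an average of $D^4$ generators.

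An *expert* is a tuple $(\mathsf A_1,\dots,\mathsf A_L)$ of net elements. Its prediction at $x$ is a fixed maximizer of $\min_\ell|\mathsf A_\ell(x,\cdot)|$ on $\Omega$. It *errs* at a high vertex $x$ if this prediction is more than $D^3/2$ from $\xi_x$. The experts do not depend on $G$.

For $(G,Y)\in\mathcal R$, we expand $\prod_x\rho_\delta(R_x)$ in generations.

1. The candidates of generation $0$ are the vertices of $S_0$.
2. Go through the candidates in increasing order. Skip the frozen ones, and apply (6.1) to the others. Let $X_j$ be the set of high vertices of generation $j$.
3. Stop if $j=0$ and $|X_0|\le M$, or if $|X_j|<K^2$, where $K=e^{\sqrt{\log n}}$.
4. Otherwise, the next candidates are the heads of all arcs leaving $X_j$ that have not been candidates before.

The centers $\zeta_x$ are chosen separately in each generation and class. Initially all experts have weight one. At $x$, choose $\zeta_x\in\Omega$ within $D^3/2$ of predictions that carry more than half of the weight. If there is no such point, take $\zeta_x=0$. If $x$ is high, halve the weight of every expert that errs.

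A *block* is the set of high vertices in one generation and class. It is *large* if it has at least $K$ vertices and its generation is not the last. We claim that
$$\text{every expert errs on at least one third of each large block.}\tag{6.2}$$
At a high vertex, the correct experts carry at most half of the weight. Otherwise two majorities would share an expert, giving $|\xi_x-\zeta_x|\le D^3$. So the total weight shrinks by a factor of at most $\frac34$. An expert with $u'$ errors in a block of size $u$ therefore satisfies $2^{-u'}\le\exp(D^{O(1)})(3/4)^u$, which proves (6.2).

Consider first the terms with $|X_0|\le M$. There are $n^{O(M)}$ choices of $X_0$. Each high or frozen vertex of $S_0$ contributes at most $(2/\delta)^d$. This is at most $n^C\kappa(R_x)$, because $|R_x|\le C$ on $\mathcal R$. Each low vertex contributes at most $e^{D^{-12}}\kappa(R_x)$. These terms give the first summand in Proposition 5.3.

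It remains to bound the terms with $|X_0|>M$. The *code* of a term is its sequence of outcomes: frozen, low, or high. Suppose it has $s$ high vertices. Its length is at most $n_0+C_1Ds\le CD^{12}s$, and it has at most $M+9s$ frozen symbols. So there are at most $D^{Cs}$ such codes.

A code and the graph determine the sets $X_j$ and the set $S$ of all low and high vertices, without reference to $Y$ or to which arcs are mobile. If the code does not fit the graph, put $S=\emptyset$. Thus each code defines a measure $\nu_S$ of mass at most one.

### 6.2. Switching

Fix a code with $s>M$ high vertices. The vertices of a large block are its *rows*. Its *$\ell$-slots* are the mobile $\ell$-arcs from its rows to unfrozen vertices of $V_1$. The multiset of their heads is its *$\ell$-pool*. Each row has at least $m-9$ slots of each label, and all their heads lie in $S$.

Represent the mobile arcs as ordered lists of heads, one list for each tail and label. For each large block and label, permute the heads among the slots uniformly and independently.

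This preserves $\mathsf P$, since the rows share a community. It preserves all degrees and profiles, and hence $B$. It preserves $\partial B$, since no head lies in $B$ and the rows of a block are all inside or all outside $B$. It also preserves deficiency, every arc at a frozen vertex, and the out-neighborhood of each $X_j$. Consequently $\mathcal R$, $\Phi$, the candidates, the blocks, and the pools are invariant. We may therefore average the term over these permutations.

For a slot with tail $x$ and a pool element $c$, put
$$\mathsf M_{xc}=z_c(x)\,\mathbf e(-\xi_x\cdot\Lambda_\ell Y_c),$$
where $z_c$ is a column function. For a large block with frequencies $\xi=(\xi_x)$, define
$$\Psi(\xi)=\sup\Big|\mathbb E\prod_{\text{slots}}\mathsf M_{\text{tail},\text{head}}\Big|\le1.$$
The supremum is over all column functions, and over all ways of *pinning* at most $2d$ slots of each row to specified heads. The expectation is over the matching of the remaining slots.

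**Lemma 6.1.** *The averaged term has modulus at most the density of $\nu_S$ at $(G,Y)$ times*
$$D^{Cs}\prod_{\text{large blocks}}\int\Psi(\xi)\,d\xi,$$
*where each integral is over frequencies in $\Omega$ that satisfy (6.2).*

*Proof.* Only the residuals in $S$ depend on the matching. An $\ell$-arc $x\to y$ contributes $-\Lambda_\ell Y_y$ to $R_x$ and $-\Lambda_\ell Y_x$ to $R_y$. So the phases in (6.1) already have the required product form.

For a low head $y$, let $R_y^0$ be its residual with $Y_x$ replaced by its cell center in every slot $x\to y$. This does not depend on the matching. The difference $R_y-R_y^0$ is a sum of $O(D)$ terms $-\Lambda_\ell o_x/F$. Taylor's formula expresses $f_{\zeta_y}(R_y)$ as a series of products of monomials in these $o_x$. By Lemma 5.1, the moduli of its coefficients sum to at most $e^{C/D}\kappa(R_y)$. There are at most $C_1Ds$ heads and $CD^{12}s$ low vertices. Hence the low vertices cost at most $C^s\prod\kappa(R_y)$ in total.

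For the Jacobian, let $W_a^0$ be $W_a$ without the slots. By (R1), both matrices have norm at most $\frac12$, so both determinants are positive. Each slot adds two matrix units with coefficients $O(1/D)$. Expand $\det(I-W_a)/\det(I-W_a^0)$ multilinearly in these units. A set of $j$ units contributes $O(1/D)^j$ times a minor of $(I-W_a^0)^{-1}$, and this minor is at most $2^j$.

The contribution vanishes if two of the units share a matrix row or column. Over all $d$ determinants, each term therefore depends on the heads of at most $2d$ slots per tail, and we condition on these heads. The coefficient bounds sum to $(1+C/D)^{CDs}\le C^s$. The reverse expansion gives $\prod_a\det(I-W_a^0)\le C^sJ(G)$.

At most $K^2+sD^{O(1)}/K=o(s/\log n)$ high vertices lie outside large blocks, and their frequency integrals cost at most $e^s$. Finally, $1\le D^C\kappa(R_x)$ at every high vertex. ∎

### 6.3. Cancellation in One Block

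Let $b$ be a large constant, and let $\eta=H^{-3}$. A *test polynomial* is a function
$$p(y)=\frac1H\sum_{j=1}^Ha_j\,\mathbf e(\omega_j\cdot y),$$
where $|a_j|=1$, $|\omega_j|\le T/2$, and $|\omega_j-\omega_{j'}|\ge F$ for $j\ne j'$. We write $\operatorname{avg}_c$ for the average over a pool, and consider two conditions on a large block.

- **(P1)** Each pool satisfies $\operatorname{avg}_c|p(Y_c)|^2<1/(64b^2)$ for every test polynomial.
- **(P2)** Each pool satisfies $|\operatorname{avg}_c\mathbf e(\omega\cdot Y_c)|<1-8\eta$ whenever $D^{3/2}\le|\omega|\le F$.

**Lemma 6.2.** *For a large block with $u$ rows, the integral in Lemma 6.1 is at most $D^{Cu}$ under (P1). It is at most $\exp(-cD^{0.7}u)$ under (P1) and (P2).*

*Proof.* Let $\Gamma_\ell(x,x')=\operatorname{avg}_c\mathsf M_{xc}\overline{\mathsf M_{x'c}}$, averaged over the $\ell$-pool. Removing the pinned heads changes this by $O(1/D)$.

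*Step 1: under (P1), $\int_{\Omega^u}\Psi^{1/2}\le D^{Cu}$.* Call a set of $b$ rows *orthogonal* if, for some $\ell$, all its pairs satisfy $|\Gamma_\ell|\le1/(4b)$. Take a maximal disjoint family of orthogonal sets. From each, form $\lfloor m/2\rfloor$ disjoint $b$-tuples of unpinned $\ell$-slots, with one slot from each row.

Condition on the unordered heads received by each tuple, and on the heads of all other slots. Each tuple then contributes the permanent of a $b\times b$ submatrix of $\mathsf M$, divided by $b!$. If its heads were drawn independently from the unpinned pool, the second moment of this quantity would be
$$\frac{\operatorname{per}(\text{Gram matrix of the }b\text{ rows})}{b!}\le\frac1{b!}\sum_{j\ge0}b^j(2b)^{-j}=\frac2{b!}.$$
Drawing $j$ heads without replacement has density at most $e^j$ relative to independent draws. So each row in the family contributes a factor of at most $(C/\sqrt b)^{\lfloor m/2\rfloor}$, with $C$ absolute. We fix $b$ so that this is at most $\delta^{2d}$.

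The remaining rows contain no orthogonal set. For each $\ell$, we can thus choose fewer than $b$ *leaders* among them, such that every other remaining row has $|\Gamma_\ell|>1/(4b)$ with some leader. For a leader $x_*$, we have $\Gamma_\ell(x,x_*)=\mathsf A(x,\xi_x)$, where
$$\mathsf A(x,\xi)=\operatorname{avg}_c\,a_c\,z_c(x)\,\mathbf e(-\xi\cdot\Lambda_\ell Y_c),\qquad a_c=\overline{\mathsf M_{x_*c}}.\tag{6.3}$$
All functions of this form, with arbitrary $|a_c|\le1$, lie in $\mathcal A_\ell$. They therefore have a $2/D$-net of size $\exp(D^{O(1)})$ consisting of functions of the same form.

Fix such a function and a row $x$. The vectors $\Lambda_\ell\xi$ with $|\mathsf A(x,\xi)|\ge1/(8b)$ cannot include $H$ points at mutual distance at least $F$. Otherwise, aligning their phases would give a test polynomial with $\operatorname{avg}_c|p(Y_c)|\ge1/(8b)$, contrary to (P1). So these vectors are covered by $H$ cubes of radius $F$. Since every encoding is nonzero,
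$$|\xi|\le CD\max_\ell|\Lambda_\ell\xi|.\tag{6.4}$$
Thus, once net elements are chosen for the leaders, the frequency of each remaining non-leader is confined to a set of volume $D^{O(1)}$. Summing over the leaders and the net elements gives
$$\int\Psi^{1/2}\le\exp(D^{O(1)})\big(D^{O(1)}+\delta^d\operatorname{vol}\Omega\big)^u\le D^{Cu}.$$

*Step 2: under (P1), (P2), and (6.2), $\Psi\le\exp(-cD^{0.7}u)$.* First, the bound in (P2) extends to $F\le|\omega|\le T/(2H)$. If it failed at $\omega$, then $\operatorname{avg}_c|\mathbf e(\omega\cdot Y_c-\vartheta)-1|^2\le16\eta$ for some $\vartheta$. The test polynomial $H^{-1}\sum_j\mathbf e(j\omega\cdot y-j\vartheta)$ would be within $4H\sqrt\eta=o(1)$ of $1$ in root mean square, contradicting (P1). Note that $|\Lambda_\ell(\xi-\xi')|\le T/(2H)$ for all $\xi,\xi'\in\Omega$.

Suppose that for each $\ell$ some row $x_\ell$ has $|\Gamma_\ell(x,x_\ell)|\ge1-\eta$ for all but $u/(4L)$ rows $x$. Let $\mathsf A_\ell$ be the function (6.3) for $x_\ell$, and take an expert within $1/D$ of these functions. For at least $3u/4$ rows $x$, both $\xi_x$ and the expert's prediction $\xi'_x$ then satisfy $|\mathsf A_\ell(x,\cdot)|\ge1-2\eta$ for all $\ell$.

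Each of the two families of summands is within $2\sqrt\eta$ of a unimodular constant in root mean square. It follows that
$$|\operatorname{avg}_c\mathbf e(\Lambda_\ell(\xi_x-\xi'_x)\cdot Y_c)|\ge1-8\eta.$$
Hence $|\Lambda_\ell(\xi_x-\xi_x')|<D^{3/2}$ for all $\ell$. By (6.4), the expert does not err at $x$. This contradicts (6.2).

So for some $\ell$, every row has $|\Gamma_\ell|<1-\eta$ with at least $u/(4L)$ rows. Greedily select at least $u/(10L)$ disjoint pairs of rows with this property. From each, form $\lfloor\eta m/20\rfloor$ disjoint pairs of unpinned $\ell$-slots.

Reveal their heads one pair at a time. At least a fraction $1-\eta/5$ of the pool always remains, so the correlation on the remaining pool is at most $1-\eta/2$. The conditional second moment of each normalized $2\times2$ permanent is then at most
$$\tfrac12\big(1+(1-\eta/2)^2\big)+O(1/K)\le1-\eta/5.$$
Multiplying over the pairs gives $\Psi\le\exp(-c\eta^2mu)\le\exp(-cD^{0.7}u)$.

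The lemma follows from the two steps, by writing $\Psi=\Psi^{1/2}\Psi^{1/2}$. ∎

### 6.4. Exceptional Blocks

Let $u_1$ and $u_2$ be the numbers of rows in large blocks that violate (P1) and (P2), respectively.

**Lemma 6.3.** *For every code with $s$ high vertices, every fixed $C'$, and large $n$,*
$$\int_{\mathcal R}n^{C'u_1}\,d\nu_S\le2,\qquad\int_{\mathcal R}e^{D^{0.8}u_2}\,d\nu_S\le2^s,$$
*where the integrals are over pairs for which the code occurs in the expansion.*

*Proof.* The second bound is a ghost-sample argument in the style of Vapnik and Chervonenkis [12]. Under $\nu_S$, the mobility marks are independent of $Y$ and the unmarked graph, which together determine the blocks.

Suppose a block with $u$ rows violates (P2). Then there is a triple $(\ell,\omega,\vartheta)$, from a net of size $D^{O(1)}$, for which only $o(Du)$ mobile $\ell$-arcs from the block to $V_1$ have $|\mathbf e(\omega\cdot Y_y)-\mathbf e(\vartheta)|\ge\frac14$. This count includes the at most $9u$ arcs with frozen heads. Since the rows are not deficient, there are at least $mu$ such arcs when marks are ignored. By a Chernoff bound, this discrepancy has probability at most $e^{-cDu}$. The discrepancy events for different blocks involve disjoint arcs, and the second bound follows.

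For the first bound, fix $G$ with $\max_a\|W_a\|\le\frac12$, and a set $I\subset S$. Condition on the residuals outside $I$, and on the grid cube of side $\tau$ that contains each $R_y$, $y\in I$. By Lemma 5.1(1), $R_I$ then has density at most $(C\tau^{-d})^{|I|}$.

The vector $Y_I$ is an affine image of $R_I$. The linear part consists of principal submatrices of the $(I-W_a)^{-1}$, whose spectra lie in $[\frac23,2]$. Thus $Y_I$ is supported in a Euclidean ball of radius $C\tau\sqrt{|I|}$. For suitable centers $\bar Y_y$, its conditional density is therefore at most
$$\prod_{y\in I}C\tau^{-d}\exp\big(-\|Y_y-\bar Y_y\|_2^2/\tau^2\big).\tag{6.5}$$

For a test polynomial $p$, let $\mathcal E_p=\{|p|^2\ge1/(256b^2)\}$. The mean of $|p|^2$ on any axis-parallel cube of side $\tau$ is at most $1/H+2/D$. By (R2), its mean over the rows of $Y$ is at most $2/H$. So $\mathcal E_p$ occupies a fraction at most $C/H$ of each such cube, and contains at most $Cn/H$ rows of $Y$.

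Suppose $u_1=u>0$, so that $u\ge K$. Fix the set $X$ of these rows and its partition into blocks. For each block, fix a polynomial from a net of size $n^{O(H)}$ that approximates a violation of (P1). There are at most $n^{3u}$ choices in all. Call an arc $x\to y$ *bad* if $x\in X$, $y\in S$, and $Y_y\in\mathcal E_p$ for the polynomial of the block of $x$. There must be at least $\mathcal N=\lceil cDu\rceil$ bad arcs. Let $I$ be the set of their heads, let $i=|I|$, and let $C_2$ be a large constant.

*Case 1: $i\ge\mathcal N/C_2$.* Given $G$, there are at most $2^{C_1Du}$ ways to select $\lceil\mathcal N/C_2\rceil$ arcs from $X$ with distinct heads in $S$. By (6.5), they are all bad with probability at most $(C/H)^{\mathcal N/C_2}$.

*Case 2: $i<\mathcal N/C_2$.* Sum over $I$, and bound the density of $Y_I$ given $G$ by $(C\tau^{-d})^i$. Now fix $Y_I\in[-C_1,C_1]^{di}$ and average over $G$. The relevant $Y_I$ have at most $\min\{i,Cn/H\}$ rows in each $\mathcal E_p$. With $\varsigma=\min\{i/n,1/H\}$, the number of bad arcs is thus bounded by a Poisson variable of mean at most $CDu\varsigma$. For $C_2$ large, the resulting probability is at most
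$$\binom ni(C\tau^{-d})^i(C\varsigma)^{\mathcal N}\le(CH^{-1/4})^{\mathcal N}.$$

Together, the two cases give $\nu_S(\mathcal R,\,u_1=u)\le n^{3u}\exp(-cuD\log D)$, which proves the first bound. ∎

*Completion of the proof of Proposition 5.3.* At least $s/2$ high vertices lie in large blocks. A block with $u$ rows that violates (P1) contributes at most $(2/\delta)^{du}$. By Lemmas 6.1 and 6.2, a code therefore contributes at most
$$D^{Cs}\int_{\mathcal R}n^{Cu_1}\exp\big(-cD^{0.7}(s/2-u_1-u_2)\big)\,d\nu_S.$$
By Cauchy–Schwarz and Lemma 6.3, this is at most $\exp(-c'D^{0.7}s)$. Summing over the $D^{Cs}$ codes and over $s>M$ gives at most $e^{-M}$. ∎

## 7. Conclusion

We have found the exact recovery threshold for the outlier eigenpairs of independent encodings of the LSBM. It is the same at every inverse-polynomial precision, and single-linkage clustering attains it. In this setting, the need for several matrices reflects information that the computed eigenvectors lack, and no better rounding rule can remove it.

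The theorem makes no claim about superpolynomial precision, linearly dependent encodings, or encodings with nonzero weight on non-edges. The example in Section 3 shows that the digits behave differently in the last case. Since the whole graph takes $\Theta(\log^2n)$ bits per vertex to describe, it is natural to ask whether the converse persists with $o(\log^2n)$ bits per entry.

## Appendix

We prove Proposition 5.2 by comparison with a branching process.

Let $N=1000$, $Z^0=h$, and $Z^{s+1}=h+WZ^s$. By (4.2), $|U_x-Z_x^N|\le C_1E_N(x)$. Writing $\ell(xy)$ for the label of an edge, we have
$$Z_x^{s+1}=c^s_{\sigma(x)}+\sum_{y\sim x}\Lambda_{\ell(xy)}Z_y^s,\qquad c^s=A^*W^{s+1}U/\lambda.\tag{A.1}$$
As in Lemma 4.1, $|c^s|\le C/D$ whp.

A *parameter list* consists of an admissible $(\lambda,h)$, matrices $c^s$ of size $O(1/D)$, and vectors of size $O(1/D)$ that are added to (A.1) at a distinguished root. On graphs of degree $O(D)$, the values $Z^s$, $s\le N$, are bounded and Lipschitz in these parameters. A net of $D^{O(1)}$ lists therefore approximates them to within $\tau^2$.

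Run (A.1) on the Galton–Watson tree in which a vertex of community $i$ has $\mathrm{Poisson}(D\theta_i(j,\ell))$ children of community $j$ and label $\ell$. We also allow all the offspring counts at the root to be prescribed numbers of order $D$. Let $Z$ be the value of $Z^N$ at the root. The following statements are uniform over parameter lists.

**Lemma A.1.**

1. *For $D^{3/2}\le|\omega|\le F$ and every $\vartheta$, we have $\mathbb P(|\mathbf e(\omega\cdot Z)-\mathbf e(\vartheta)|\ge\frac12)\ge0.4$.*
2. *The two laws of $Z$ with root community $i_s$ and root profile $\lfloor Dx^s\rfloor$, $s=1,2$, can be coupled so that the values are within $\tau/\sqrt D$ with probability at least $c$.*

*Proof.* Call the tree *typical* if all random offspring counts up to depth $N$ are within $D^{2/3}$ of their means. This holds whp. On a typical tree, induction and admissibility give $Z_y^s=h_{\sigma(y)}+O(D^{-1/3})$ at every nonroot $y$ of depth at most $N-s$.

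*An approximate shift.* Let $\Delta\in\mathbb R^d$ satisfy $\tau^2\le|\Delta|\le C/D$. Take the least $j\ge2$ with $|\Delta|\ge D^{-j/2-0.6}$, so that $j\le160$. The *type* $p$ of a vertex at depth $j$ consists of the labels $\ell_1,\dots,\ell_j$ on its path and its community $i$. The vectors $v_p=D^j\Lambda_{\ell_1}\cdots\Lambda_{\ell_j}h_i$ span $\mathbb R^d$ uniformly, by admissibility and (6.4). So we can write $\Delta=\sum_p\alpha_pv_p$ with $|\alpha_p|\le C|\Delta|$.

Given typical earlier levels, the number of vertices of type $p$ is Poisson with mean of order $D^j$. Change this mean by $\alpha_pD^j$, by adding or thinning vertices together with their subtrees. Let $Z'$ be the new root value. The likelihood ratio has conditional second moment at most $\exp(C|\Delta|^2D^j)$. This is $O(1)$ in all cases, and $1+o(1)$ when $|\Delta|\le D^{-1.1}$.

Compare both trees with their common subtree. By linearity, a changed edge $yy'$, with $y'$ at depth $j$, contributes
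$$\pm\sum_{r<N}(\text{total weight of length-}r\text{ walks from the root to }y)\,\Lambda_{\ell(yy')}Z_{y'}^{N-1-r},$$
where the walks lie in the common subtree. There is one walk of length $j-1$, and there are $O(D^i)$ of length $j-1+2i$. So the contribution is $\pm D^{-j}(v_p+O(D^{-1/3}))$. The numbers of changed vertices fluctuate by $O(\sqrt{|\Delta|D^j})$, and $|\Delta|D^j\ge D^{0.4}$. Consequently, whp,
$$|Z'-Z-\Delta|\le D^{-1/6}|\Delta|.\tag{A.2}$$

*Proof of (1).* Choose $\Delta$ with $\mathbf e(\omega\cdot\Delta)=-1$ and $|\Delta|\asymp1/|\omega|$. The laws of $Z$ and $Z'$ are within $o(1)$ in total variation, so (A.2) gives $\mathbb E\,\mathbf e(\omega\cdot Z)=o(1)$. On the complement of the event in (1), the real part of $\mathbf e(\omega\cdot Z-\vartheta)$ is at least $\frac78$. That complement therefore has probability at most $\frac8{15}+o(1)$.

*Proof of (2).* Let $z_0=\sum_{j,\ell}Dx^1_{j\ell}\Lambda_\ell h_j$. Since $x^1-x^2\perp\mathcal F$, this also equals the same sum with $x^2$. The effect of a parent on the value at its child is $O(1/D)$. By induction on $s$, the value $Z_y^s$ computed within the subtree of a nonroot vertex $y$ has mean $h_{\sigma(y)}+O(1/D)$ and variance $O(1/D)$. Summing over the children of the root, both laws satisfy $\mathbb P(|Z-z_0|\le C_3/D)\ge\frac12$ for some constant $C_3$.

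Let $g_r$ be an independent $N(0,r^2I)$ vector, and put $r_1=D^{-1.15}$. By (A.2) and Cauchy–Schwarz, for every Borel set $\mathcal E$,
$$\mathbb P(Z+\Delta+g_{r_1}\in\mathcal E)\le C\,\mathbb P(Z+g_{r_1}\in\mathcal E)^{1/2}+o(1).$$
Average over $|\Delta|\le3C_3/D$. It follows that, for both laws, $\mathbb P(Z+g_{r_1}\in\mathcal E)\ge c$ whenever $\mathcal E$ covers half of the cube of radius $C_3/D$ around $z_0$. Every set or its complement has this property. So the two smoothed laws are at total variation distance at most $1-c$.

Now let $\tau/D\le r\le r_1$ and $r'=rD^{-0.1}$. Write $g_r=\Delta+g_{r'}$ with $\Delta$ an independent Gaussian, and apply (A.2) conditionally on $\Delta$. The error is whp $o(r')$, so $Z+g_r$ and $Z+g_{r'}$ are within $o(1)$ in total variation. A bounded number of these steps reduces the width below $\tau/D$. A maximal coupling of the two resulting laws proves (2). ∎

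*Proof of Proposition 5.2.* Condition (R1) follows from (4.1), Lemma 4.1, and the choice of $\epsilon$.

Breadth-first exploration couples balls of fixed radius around one or two vertices with independent copies of the tree, with error $n^{-c}$. This remains true when the profiles of the roots are prescribed. Up to the same error, the balls meet $V_0$ only at their roots.

*Frozen vertices.* Say that $x$ *passes* if its ball of radius $N+1$ is a tree with degrees at most $C_1D$, and the following hold for each $\ell$.

- At least $m$ mobile $\ell$-arcs go from $x$ to $V_1$.
- For every parameter list without root inputs, every $D^{3/2}\le|\omega|\le F$, and every $\vartheta$, at least $m$ fixed $\ell$-arcs $x\to y\in V_1$ satisfy $|\mathbf e(\omega\cdot Z_y^N)-\mathbf e(\vartheta)|\ge\frac13$.

The vertex $x$ affects the subtree of a child $y$ only through the root inputs $\Lambda_\ell Z_x^s=O(1/D)$. For each fixed choice of these inputs, the values at different children are independent. Apply Lemma A.1(1) and a Chernoff bound, and take a union bound over nets of $D^{O(1)}$ parameter lists, frequencies, and phases. For $c_0$ small, this shows that $x$ fails with probability at most $n^{-c}$.

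Let $\mathcal Z$ consist of the vertices that fail, together with those for which $E_N>\tau^2$ at the vertex or at a neighbor. For every $Y$ in the proposition, $\mathcal Z$ contains all deficient vertices. By (4.2) and Markov's inequality, $|\mathcal Z|\le nD^{-50}$ except with probability $O(D^{-50})$.

With probability $1-n^{-c}$, every set of $s\le n/D^5$ vertices spans fewer than $2s$ edges, because the union bound is $\sum_s(CsD^2/n)^s$. The closure then adds fewer than $|\mathcal Z|$ vertices, since otherwise $2|\mathcal Z|$ vertices would span $10|\mathcal Z|$ edges. This proves (R3) for $S_0=[n]$.

*Frozen vertices near $B$.* Fix $v\in V_0$ and condition on $v\in B$. The graph $G_v$ keeps its unconditioned law, and the neighbors of $v$ are uniform within their communities. Let primes refer to $G_v$. We have
$$\bar W^r-\bar W'^r=\sum_{i<r}\bar W^{r-1-i}(\bar W-\bar W')\bar W'^i.$$
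The difference $\bar W-\bar W'$ is a star with $O(D)$ entries of size $O(1/D)$, and row $v$ of $\bar W'$ has Euclidean norm $O(n^{-1/2})$. On the event that $G_v$ satisfies (4.1), averaging over the neighbors of $v$ gives
$$\mathbb E\|(\bar W-\bar W')\bar W'^i\mathbf 1_j\|_2\le C(C/\sqrt D)^i.$$
Hence $\mathbb E\|E_N-E_N'\|_2\le D^{-N/3}$, and also $E_N'(v)\le(C/\sqrt D)^N$.

Define $\mathcal Z'\subset[n]\setminus\{v\}$ from $G_v$ as above, but with threshold $\tau^2/2$. Except with probability $O(D^{-40})$, all of the following hold.

- $\|E_N-E_N'\|_\infty\le\tau^2/2$.
- Every vertex within distance $N+1$ of $v$ passes in $G$. To see this, apply the previous argument to its children in the tree rooted at $v$.
- The closure of $\mathcal Z'$ in $G_v$ has size at most $2nD^{-50}$, and contains no neighbor of $v$.

The first two statements give $\mathcal Z\subset\mathcal Z'$. The third shows that the closure of $\mathcal Z'$ in $G_v$ is also closed in $G$. So neither $v$ nor any of its neighbors is frozen, and $E_N(v)\le\tau^2$.

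By Chebyshev's inequality, $|B|\le3n^\gamma$ whp. By Markov's inequality, whp all but $n^\gamma D^{-30}$ vertices of $B$ have the properties just proved. This gives (R3) for $S_0=B\cup\partial B$.

*Close pairs.* Fix a parameter list in the net. By Lemma A.1(2), some shifted grid of side $\tau/2$ satisfies
$$\sum_{\text{cubes}}\min\{\mathbb P_1(Z\in\text{cube}),\mathbb P_2(Z\in\text{cube})\}\ge c,$$
where $\mathbb P_1,\mathbb P_2$ are the two laws. Apply Chebyshev's inequality with the two-root coupling. With probability $1-n^{-c}$, the number of $v\in B$ in community $i_s$ with $Z_v^N$ in a given cube is $n^\gamma\mathbb P_s(Z\in\text{cube})+O(n^{\gamma-c})$.

There are only $D^{O(1)}$ relevant cubes and lists, so whp these estimates hold simultaneously. Take the list closest to the actual parameters of $G$, and pair vertices of the two communities within cubes. This gives $cn^\gamma$ disjoint pairs. Discard the at most $n^\gamma D^{-30}$ pairs that contain a vertex with $E_N>\tau^2$. Every remaining pair satisfies $|Y_v-Y_{v'}|\le\tau$. ∎
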